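\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Convex Plug-and-Play Prior Asymptotically Within 3\,dB\\ of Oracle Non-Local Means with Large Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}
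\maketitle

\begin{abstract}
Repeating structures are a major source of redundancy in microscope images, and non-local means (NLM) is a standard way to bring them into plug-and-play (P\&P) reconstruction. The usual guarantee of convergence to a global minimum applies only once the NLM weights are frozen, because the search for similar patches is regarded as a non-convex operation.

In this paper, we show that a convex prior can carry out this search. For bounded images on a periodic lattice of $N$ pixels, we construct a norm, given by a semidefinite program of polynomial size, that uses no training data and no guide image. Under white Gaussian noise, the mean squared error of its proximal mapping is at most the squared bias plus twice the variance of any filter whose weights vary slowly and have bounded absolute row and column sums. This class contains NLM with sufficiently large patches, even when the weights are computed from the clean image. No non-expansive denoiser can improve the factor two. For images made of large regions that each occur $m$ times at unknown positions, we also show that P\&P interpolation from a random fraction $p\ge 64/m$ of the pixels, with noise level $\sigma_w$, has mean absolute error at most of order $\sigma_w/\sqrt{pm}$ plus a term exponentially small in $pm$. All the upper bounds carry an additive remainder, which can be made arbitrarily small when the patch area is a large multiple of $\log N$.
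\end{abstract}

\begin{IEEEkeywords}
Plug-and-play, prior modeling, non-local means, proximal mapping, oracle inequality, sparse interpolation.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{n} electron micrograph often shows the same particle many times. If the positions of $m$ copies were known, averaging them would divide the noise variance by $m$, and a pixel skipped in one copy could be read from another. The positions are not known, so a reconstruction algorithm has to find the copies while it estimates the image.

The plug-and-play (P\&P) method \cite{venkat} hands this task to a denoiser such as non-local means (NLM) \cite{buades}. Sreehari et al.\ \cite{sreehari} used a theorem of Moreau \cite{moreau} to give conditions under which the denoiser is the proximal mapping of a convex prior, so that P\&P minimizes a convex cost. Their doubly-stochastic gradient NLM (DSG-NLM) was designed to meet these conditions with its weights held fixed, and their experiments stop updating the weights after 12 or 20 iterations. The guarantee therefore says nothing about whether the right copies were found. They also describe convexity as a severe restriction on non-local models.

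Freezing has remained the main route to global convergence with non-local denoisers, both for kernel filters \cite{gavaskar,sinha25} and for weights predicted by a network \cite{sinha26,mukherjee}. Pesquet et al.\ \cite{pesquet} instead train nonlinear denoisers with a penalty that promotes firm non-expansiveness. Hurault et al.\ \cite{hurault} report that enforcing non-expansiveness lowers denoising quality, and turn to non-convex priors with convergence to stationary points. Sinha et al.\ \cite{sinha26} ask how much expressive power can survive a global constraint of this kind. The closest convex model that we know is due to Chambolle et al.\ \cite{chambolle}. It learns repeated atoms jointly with the image, and its analysis concerns well-posedness and stability.

On the statistical side, Arias-Castro et al.\ \cite{arias} compare NLM with oracle versions of itself, with no convexity requirement. Oymak and Hassibi \cite{oymak} bound the error of a proximal mapping through subgradients. Donoho and Gavish \cite{donoho} compute the minimax risk of singular value soft thresholding, where a factor two appears for very wide matrices of low rank. This is the nearest analogue of our constant. Low rank does not describe our images, however, since the number of distinct patches may far exceed the patch dimension. For sparse interpolation, Facciolo et al.\ \cite{facciolo} use a non-convex energy in the image and the weights.

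In this paper, we construct one convex prior that competes with every choice of non-local weights, and we determine the cost of its convexity. For bounded images on a periodic lattice with Gaussian noise, and up to remainders that vanish for large patches, we prove the following.
\begin{itemize}
\item On every image, the denoising error is at most the squared bias plus twice the variance of any filter with bounded, slowly varying weights. It is therefore within 3\,dB of large-patch NLM and DSG-NLM, with adaptive or oracle weights (Theorem~\ref{thm:oracle}).
\item On images with $m$ copies of each structure, and for large $m$, the minimax error is asymptotically $\sigma^2/m$ over all denoisers and $2\sigma^2/m$ over non-expansive ones. Our denoiser attains the second value without knowing $m$ (Theorem~\ref{thm:price}).
\item On the same images, if $pm\ge64$, P\&P interpolation from a random fraction $p$ of the pixels suppresses noise at the rate of an oracle that knows the copies. Without noise its error is exponentially small in $pm$ (Theorem~\ref{thm:interp}).
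\end{itemize}

The construction combines two existing ideas. The first is that a denoiser should remove only what resembles white noise \cite{buades,lanza}. The second is the dual of the semidefinite relaxation of sparse principal component analysis \cite{daspremont,berthet}, which we use as the test of resemblance. The main new step is to show that the images passing this test form a set that is almost invariant under non-local filtering followed by the addition of fresh noise. The interpolation proof also uses a dual certificate, as in matrix completion \cite{candes}, and symmetrization with an offset \cite{liang}.

\section{Plug-and-Play Framework}

Images are vectors indexed by the periodic lattice $S=(\mathbb Z/n\mathbb Z)^D$, which has $N=n^D\ge2$ pixels. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_{\max}$ for the largest absolute entry of a matrix.

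Let $l$ be a negative log likelihood, let $\sigma_\lambda>0$, and define
\[
F(\tilde x)=\argmin_x\Big\{l(x)+\frac{\|x-\tilde x\|^2}{2\sigma_\lambda^2}\Big\}.
\]
Given a denoiser $H$, the P\&P algorithm repeats the updates
\begin{equation}\label{eq:pnp}
\hat x\leftarrow F(\hat v-u),\qquad \hat v\leftarrow H(\hat x+u),\qquad u\leftarrow u+\hat x-\hat v .
\end{equation}
We call $H$ non-expansive if it is 1-Lipschitz. It is firmly non-expansive if it has the stronger property that $\|H(z)-H(z')\|^2\le\ip{H(z)-H(z')}{z-z'}$ for all $z,z'$. Proximal mappings of convex functions are firmly non-expansive \cite{moreau}. The following elementary fact, proved in Appendix~\ref{app:conv}, shows that this restriction is forced whenever P\&P is required to give a unique answer for every well-posed linear problem.

\begin{proposition}\label{prop:unique}
If $H$ is not firmly non-expansive, then for some strictly convex quadratic $l$ the iteration \eqref{eq:pnp} has two fixed points with different images $\hat v$.
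\end{proposition}

\section{A Convex Non-Local Prior and Convergence of the Algorithm}

Fix an integer accuracy parameter $k\ge1$ and put $\eps=e^{-k}$. Let $B=\{0,\dots,b-1\}^D$, with $b\le n$, be a patch of $d=b^D$ pixels. We assume throughout the paper that
\begin{equation}\label{eq:patch}
d\ \ge\ \eps^{-6}\log N .
\end{equation}
For an image $u$, let $Pu$ be the $N\times d$ matrix with entries $(Pu)_{i,t}=u_{i+t}/\sqrt d$, where $i\in S$ and $t\in B$. The correlations between patches are collected in the matrices
\[
G(u,v)=(Pu)(Pv)^\top,\qquad G(u)=G(u,u).
\]
Note that $\tr G(u,v)=\ip uv$. For white noise of unit variance, $G(u)$ is entrywise close to the identity. For a tolerance $\eta>0$, we accordingly define
\[
\cC_\eta=\big\{u:\ G(u)\preceq I+E\ \text{ for some symmetric $E$ with } |E|_{\max}\le\eta\big\}.
\]
We then form the Minkowski average of these sets over a range of tolerances,
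\[
\cC=\frac1{k^2}\sum_{\ell=1}^{k^2}\cC_{\eta_\ell},\qquad \eta_\ell=\eps^2e^{\ell/k}\in(\eps^2,\eps].
\]
Our prior and its denoiser are
\begin{equation}\label{eq:H}
s(x)=\max_{u\in\cC}\ip ux,\qquad H_\sigma(y)=y-\Proj_{\sigma\cC}(y).
\end{equation}

To see how this model detects repetition, suppose that $m$ patches of $u\in\cC_\eta$ coincide. Testing the matrix inequality on the indicator of their positions shows that each has mean square at most $1/m+\eta$. So a structure that occurs $m$ times can enter the residual only with amplitude about $\sigma/\sqrt m$, wherever its copies lie. The average over tolerances makes $\cC$ insensitive to a small rescaling of $E$, which the proof of the sharp bound requires.

\begin{theorem}\label{thm:conv}
Let $l$ be proper, closed, convex and bounded below, and let $\beta>0$. Then the following results hold:
\begin{enumerate}
\item $s$ is a norm, and $H_\sigma$ is the proximal mapping of $\sigma s$;
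\item $H_\sigma(y)$ is given by a semidefinite program of size polynomial in $N$;
\item With $H=H_{\beta\sigma_\lambda^2}$ and any initialization, the iterates $\hat x$ and $\hat v$ of \eqref{eq:pnp} converge to a global minimizer of $l+\beta s$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:conv}, is standard convex analysis. The remaining sections show that this fixed prior does exploit non-local redundancy.

\section{Comparison with Non-Local Means Denoising}\label{sec:nlm}

For an $N\times N$ matrix $W$, let $\gn W$ be the largest of its absolute row sums and absolute column sums, so that $\|W\|\le\gn W$. Define
\[
(\partial W)_{i,j}=\max_{t\in B}|W_{i+t,j+t}-W_{i,j}|,\qquad
\cW_\Lambda=\big\{W:\ \gn W\le\Lambda,\ \ \gn{\partial W}\le\Lambda\eps^3\big\}.
\]
A filter in $\cW_\Lambda$ may connect pixels at any distance. Its weights need only change slowly when both pixels move together. With $b_*=\lceil b/\eps^3\rceil$, the class contains the following filters.

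\emph{Convolutions.} Any kernel of $\ell_1$ norm at most $\Lambda$ is allowed, since $\partial W=0$.

\emph{Patchwise filters.} Let $B'=\{0,\dots,b'-1\}^D$ with $b'\ge b_*$. Replace each patch of this size by a combination of other patches with arbitrary coefficients $w_{i,j}$, and average the overlaps. This gives
\begin{equation}\label{eq:agg}
W_{i,j}=\frac1{|B'|}\sum_{\tau\in B'}w_{i-\tau,j-\tau}.
\end{equation}
A shift by $t\in B$ alters this sum only within a fixed shell of at most $(b'+b)^D-(b'-b)^D\le D2^D\eps^3|B'|$ offsets. Hence $W\in\cW_\Lambda$ with $\Lambda=D2^D\gn w$.

\emph{NLM and DSG-NLM.} Compute the weights of \cite{sreehari} with patches of side $b'\ge b_*$, bandwidth $h$, any search radius, and any guide image with values in $[-A,A]$. Inside the search window the unnormalized weights lie in $[e^{-2A^2/h^2},1]$. A shift by $t\in B$ changes their logarithms by at most $2DA^2\eps^3/h^2$. After either normalization, the weights are at most $e^{2A^2/h^2}$ divided by the window size, and their logarithms change by at most twice as much. The diagonal correction of DSG-NLM is one minus a row sum. So both filters lie in $\cW_\Lambda$, with $\Lambda$ depending only on $D$ and $A/h$.

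Let $y=x+\sigma g$, where $g$ is standard Gaussian. The risk of a denoiser, and the squared bias and variance of a fixed filter, are
\[
R(H;x)=\frac{\E\|H(y)-x\|^2}{N},\qquad \sB(W)=\frac{\|x-Wx\|^2}{N},\qquad \sV(W)=\frac{\sigma^2\|W\|_F^2}{N}.
\]

\begin{theorem}\label{thm:oracle}
Let $x\in[-A,A]^S$ and $\Lambda\ge1$, and assume \eqref{eq:patch}. There are a constant $c$ and a sequence $r_k\to0$, depending only on $\Lambda$ and $A/\sigma$, for which the following results hold:
\begin{enumerate}
\item For every $W\in\cW_\Lambda$,
\[
R(H_\sigma;x)\le \sB(W)+2\sV(W)+\sigma^2r_k .
\]
If $\|I-W\|\le1$, then $r_k$ may be replaced by $c/k$;
\item For every doubly stochastic $W\in\cW_\Lambda$,
\[
R(H_\sigma;x)\le \sV(W)+\big(\sqrt{\sB(W)}+\sqrt{\sV(W)}\big)^2+c\,\sigma^2\sqrt\eps\,;
\]
\item For every random $\hat W\in\cW_\Lambda$, which may depend on both $x$ and $y$,
\[
R(H_\sigma;x)\le \frac2N\,\E\|\hat Wy-x\|^2+\sigma^2r_k .
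\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:oracle}. Only boundedness is assumed of $x$, and $H_\sigma$ depends on none of $W$, $\Lambda$ and $A$. Result~2 gives up a cross term in exchange for a remainder that is a power of $\eps$. Result~3 covers NLM guided by the clean image, by the clipped noisy image, or by any bounded pilot estimate.

\section{Images with Repeating Structures}\label{sec:rep}

Let $m\ge2$. Consider a partition of $S$ into classes, and let $K(i)$ be the class of pixel $i$. We call $i$ \emph{regular} if
\[
m\le|K(i)|\le2m\qquad\text{and}\qquad K(i+t)=K(i)+t\quad\text{whenever }\|t\|_\infty\le2b_* .
\]
Let $\cX_m$ be the set of images in $[-A,A]^S$ that are constant on the classes of some partition with at most $\eps^2N$ irregular pixels.

For example, suppose that $x$ is divided into regions, each of which occurs at least $m$ times up to translation. Split the copies of each region into groups of between $m$ and $2m$. Then $x\in\cX_m$, provided that at most $\eps^2N$ pixels lie within distance $2b_*$ of another region. The shapes, positions and contents of the regions are otherwise arbitrary, and the number of different regions is unrestricted.

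For the lower bounds, we need the lattice to contain enough regions.

\begin{theorem}\label{thm:price}
Assume \eqref{eq:patch} and the following conditions:
\begin{enumerate}
\item[(a)] $n$ has a divisor $n_0\ge4Db_*/\eps^2$ such that $q=(n/n_0)^D$ is a multiple of $m$ and $q\ge m^2$;
\item[(b)] $a=(A\sqrt m/\sigma)^{1/3}\ge2$.
\end{enumerate}
Then the following results hold, with $c$ depending only on $D$ and $A/\sigma$:
\begin{enumerate}
\item The denoiser \eqref{eq:H} satisfies $\ \sup_{x\in\cX_m}R(H_\sigma;x)\le 2\sigma^2/m+c\,\sigma^2\sqrt\eps$;
\item Every non-expansive denoiser $H$ satisfies
\[
\sup_{x\in\cX_m}R(H;x)\ \ge\ \frac{2\sigma^2(1-2/a)^2}{(\sqrt m+\sqrt2)^2}\,;
\]
\item With the infimum taken over all measurable denoisers,
\[
\frac{\sigma^2}{m+\pi^2\sigma^2/A^2}\ \le\ \inf_H\sup_{x\in\cX_m}R(H;x)\ \le\ \frac{\sigma^2}m+c\,\sigma^2\eps^2 .
\]
\end{enumerate}
The upper bounds do not require (a) or (b).
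\end{theorem}

The proof is in Appendix~\ref{app:price}. Conditions \eqref{eq:patch} and (a) can be met for any $k$ and $m$, by taking $n=m^2n_0$ with $n_0$ large and $b$ as small as allowed. Letting first $k$ and then $m$ tend to infinity, the ratio of the non-expansive minimax risk to the unconstrained one tends to two. In particular, the factor two in Theorem~\ref{thm:oracle} cannot be lowered. In view of Proposition~\ref{prop:unique}, a guarantee of unique P\&P fixed points costs exactly this factor, or 3\,dB, in this limit.

\section{Sparse Interpolation Forward Model}

Let $\Omega$ contain each pixel independently with probability $p$. For $i\in\Omega$ we observe $y_i=x_i+\sigma_wg_i$, where $g$ is standard Gaussian and independent of $\Omega$. Writing $\|z\|_\Omega^2=\sum_{i\in\Omega}z_i^2$, we take
\[
l(z)=\frac{\|y-z\|_\Omega^2}{2\sigma_w^2}\quad\text{for }z\in[-A,A]^S,
\]
and $l(z)=+\infty$ otherwise. If $\sigma_w=0$, we let $l$ vanish on the images in $[-A,A]^S$ that agree with the samples, and be infinite elsewhere.

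\begin{theorem}\label{thm:interp}
Assume \eqref{eq:patch} and the following conditions:
\begin{enumerate}
\item[(a)] $x\in\cX_m$ and $pm\ge64$;
\item[(b)] $\beta=4\sqrt p/\sigma_w$ if $\sigma_w>0$, and $\beta>0$ is arbitrary if $\sigma_w=0$.
\end{enumerate}
Then every measurable minimizer $\hat x$ of $l+\beta s$, and in particular the P\&P limit of Theorem~\ref{thm:conv}, satisfies
\[
\frac1N\,\E\|\hat x-x\|_1\ \le\ c_0\Big(\frac{\sigma_w}{\sqrt{pm}}+A(1+pm)e^{-pm}\Big)+c_1A\eps^{1/3},
\]
where $c_0$ is an absolute constant and $c_1$ depends only on $m$ and $D$.
\end{theorem}

The proof is in Appendix~\ref{app:interp}. The first term has the order obtained by an oracle that knows the partition and averages the roughly $pm$ samples in each class. A term like the second is unavoidable, since a class of $m$ pixels is missed entirely with probability $(1-p)^m$. The algorithm is given neither $m$ nor the partition. Thus any fixed sampling fraction, however small, gives accurate interpolation once the structures are numerous and large enough.

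\section{Conclusions}

We constructed a convex prior that adapts to non-local repetition, so that P\&P reaches a global minimizer with no warm-up phase and no frozen weights. For bounded images and large patches, its denoising error is asymptotically within a factor two of oracle NLM, and no non-expansive denoiser has a better factor. The same prior interpolates images with large repeated regions from sparse samples.

These results describe what convex priors can achieve, and they do not yet give a practical algorithm. The semidefinite program is large, the remainders are small only for patches far larger than those in common use, and we report no experiments. Copies are matched by translation only. For tomography with a convex likelihood, Theorem~\ref{thm:conv} gives convergence, but we have not proved an error bound.

\appendices

\section{Proofs of the Convergence Results}\label{app:conv}

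\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Choose $z,z'$ such that $v=H(z)-H(z')$ and $r=z-z'-v$ satisfy $\ip vr<0$. The matrix
\[
\Sigma=I-\frac{vv^\top}{\|v\|^2}+\frac{rr^\top}{|\ip vr|}
\]
is positive definite, and $\Sigma v=-r$. Define $l$ by
\[
\sigma_\lambda^2\,l(x)=\tfrac12(x-H(z))^\top\Sigma(x-H(z))-\ip{z-H(z)}x .
\]
Then $\sigma_\lambda^2\nabla l(H(\zeta))=H(\zeta)-\zeta$ for both $\zeta=z$ and $\zeta=z'$. Hence $(\hat v,u)=(H(\zeta),\zeta-H(\zeta))$ is a fixed point in both cases. The two images differ because $v\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
By the Schur complement, $G(u)\preceq I+E$ is equivalent to
\[
\begin{pmatrix}I+E&Pu\\(Pu)^\top&I\end{pmatrix}\succeq0 .
\]
This constraint is affine in $(u,E)$, so $\cC_\eta$ is convex. Since $k^2\le\eps^{-6}\le N/\log N$, result~2 follows. The set $\cC_\eta$ is also closed and symmetric. It contains the unit ball because $G(u)\preceq\|u\|^2I$. Writing $\|u\|_P^2=\max_iG(u)_{i,i}$, we see from the diagonal that
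\begin{equation}\label{eq:radius}
\|u\|_P^2\le2\quad\text{and}\quad\|u\|^2\le2N\qquad\text{for }u\in\cC_\eta,\ \eta\le1 .
\end{equation}
The sets $\cC_\eta$ increase with $\eta$, so $\cC\subset\cC_\eps$. Thus $s$ is a norm, and Moreau's decomposition \cite{moreau} gives result~1.

The function $l+\beta s$ is proper, closed and coercive, so it has a minimizer. Since $s$ is finite everywhere, the subdifferential sum rule supplies a Lagrange multiplier for the constraint $x=v$. Iteration \eqref{eq:pnp} is the alternating direction method of multipliers for $l(x)+\beta s(v)$ under this constraint. For proper closed convex functions with such a multiplier, its iterates converge to a minimizer \cite[Theorem~8]{eckstein}.
\end{proof}

\section{Approximate Invariance of the Set $\cC$}

In this appendix $c$ denotes constants that depend only on $\Lambda$. We first show that our filters nearly commute with the extraction of patches.

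\begin{lemma}\label{lem:filter}
The class $\cW_\Lambda$ is closed under transposition, $\cW_\Lambda+\cW_{\Lambda'}\subset\cW_{\Lambda+\Lambda'}$, and $\cW_\Lambda\cW_{\Lambda'}\subset\cW_{3\Lambda\Lambda'}$. For $M,M'\in\cW_\Lambda$ and all images $u,v$,
\begin{equation}\label{eq:commute}
\big|G(Mu,M'v)-M\,G(u,v)M'^\top\big|_{\max}\le3\Lambda^2\eps^3\|u\|_P\|v\|_P .
\end{equation}
If $u\in\cC$, then
\begin{equation}\label{eq:energy}
G(Mu)_{i,i}\le(MM^\top)_{i,i}+c\eps\quad\text{for all }i,\qquad \|Mu\|^2\le\|M\|_F^2+c\eps N .
\end{equation}
\end{lemma}

\begin{proof}
The claims about transposes and sums are immediate. For products, use the entrywise bound
\[
\partial(MM')\le(\partial M)|M'|+|M|(\partial M')+(\partial M)(\partial M').
\]
Next, entry $(i,t)$ of $P(Mu)-M(Pu)$ equals $\sum_j(M_{i+t,j+t}-M_{i,j})(Pu)_{j,t}$. Its absolute value is at most $\sum_j(\partial M)_{i,j}|(Pu)_{j,t}|$. By the triangle inequality, each row of this difference has norm at most $\Lambda\eps^3\|u\|_P$, while each row of $M(Pu)$ has norm at most $\Lambda\|u\|_P$. This proves \eqref{eq:commute}. Finally, \eqref{eq:energy} follows from \eqref{eq:commute}, the inclusion $\cC\subset\cC_\eps$, and the inequality
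\begin{equation}\label{eq:max}
|MEM'^\top|_{\max}\le\gn M\,\gn{M'}\,|E|_{\max}. \qedhere
\end{equation}
\end{proof}

We use two types of random image $v$, each with a constant $\kappa$.
\begin{itemize}
\item \emph{Type I:} $v$ is standard Gaussian, and $\kappa=1$.
\item \emph{Type II:} $v$ has mean zero, $\E G(v)\preceq I$, and $\|v\|_\infty\le T$ for some $T\ge1$. Its restrictions to the blocks of some partition of $S$ are independent, and each block has at most $2m$ pixels. Here $\kappa=T^2\sqrt m$.
\end{itemize}

\begin{lemma}\label{lem:noise}
Let $u$ be fixed, let $v$ be of either type, and put $\xi(u)=|G(u,v)|_{\max}+|G(v)-\E G(v)|_{\max}$. Then
\[
\big(\E\,\xi(u)^2\big)^{1/2}\le c\kappa\eps^3(1+\|u\|_P).
\]
\end{lemma}

\begin{proof}
For type~I, each $G(u,v)_{i,j}$ is a centered Gaussian with variance at most $\|u\|_P^2/d$. Each $G(v)_{i,j}$ is a quadratic form whose matrix has operator norm $1/d$ and squared Frobenius norm $1/d$. By the Hanson--Wright inequality \cite{rudelson}, it deviates from its mean by more than $r$ with probability at most $2\exp(-d\min(r,r^2)/c)$.

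For type~II, a block $K$ affects $\nu_K\le4m$ of the $d$ terms of $G(v)_{i,j}$, and $\sum_K\nu_K\le2d$. The squared maximal changes caused by the blocks therefore sum to at most $\sum_K(2T^2\nu_K/d)^2\le32mT^4/d$. For $G(u,v)_{i,j}$, the Cauchy--Schwarz inequality bounds the corresponding sum by $8mT^2\|u\|_P^2/d$. If this sum is $\Theta$, McDiarmid's inequality \cite{mcdiarmid} bounds the probability of a deviation larger than $r$ by $2\exp(-2r^2/\Theta)$.

In both cases we take a union bound over the $N^2$ entries, integrate the tails, and use $(\log N)/d\le\eps^6$.
\end{proof}

The next lemma underlies all of our upper bounds for the prior $s$.

\begin{lemma}\label{lem:inv}
Let $M,Q\in\cW_\Lambda$ satisfy $MM^\top+QQ^\top\preceq I$. Let $u\in\cC$ be fixed, and let $v$ be of either type. Then
\[
\big(\E\dist^2(Mu+Qv,\cC)\big)^{1/2}\le
\begin{cases}
c\kappa\eps\sqrt N&\text{if }\gn M\le1,\\
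c\kappa k^{-2}\sqrt N&\text{if }\gn M^2\le e^{1/k}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $u=k^{-2}\sum_\ell u_\ell$, where $G(u_\ell)\preceq I+E_\ell$ and $|E_\ell|_{\max}\le\eta_\ell$. Then $Mu+Qv$ is the average of the images $z_\ell=Mu_\ell+Qv$. Put $\xi_\ell=\xi(u_\ell)$, and note that $\|v\|_P^2\le1+\xi_\ell$. Expanding $G(z_\ell)$ and using \eqref{eq:commute} and \eqref{eq:max}, we find
\[
G(z_\ell)=M\,G(u_\ell)M^\top+Q\,\E G(v)\,Q^\top+E'_\ell\ \preceq\ I+ME_\ell M^\top+E'_\ell,
\]
where $E'_\ell$ is symmetric and $|E'_\ell|_{\max}\le c(\eps^3+\xi_\ell)$.

Let $\eta'_\ell=\eta_\ell$ in the first case and $\eta'_\ell=e^{1/k}\eta_\ell$ in the second, so that $\eps^2\le\eta'_\ell\le1$. With $\zeta_\ell=c(\eps^3+\xi_\ell)/\eps^2$, we have
\[
|ME_\ell M^\top+E'_\ell|_{\max}\le\eta'_\ell(1+\zeta_\ell).
\]
Therefore $z'_\ell=z_\ell/\sqrt{1+\zeta_\ell}$ belongs to $\cC_{\eta'_\ell}$, and \eqref{eq:radius} gives $\|z_\ell-z'_\ell\|\le\zeta_\ell\sqrt N$. By Lemma~\ref{lem:noise}, $(\E\zeta_\ell^2)^{1/2}\le c\kappa\eps$.

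In the first case the average of the $z'_\ell$ lies in $\cC$, which proves the claim. In the second case $z'_\ell\in\cC_{\eta_{\ell+1}}$ for $\ell<k^2$, so
\[
k^{-2}\big(0+z'_1+\dots+z'_{k^2-1}\big)\in\cC .
\]
Omitting the last term moves the average by at most $k^{-2}\sqrt{2N}$. Since $\eps\le k^{-2}$, the claim follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

By scaling we take $\sigma=1$. Constants $c$ now depend on $\Lambda$ and $A$. Put $\hat u=\Proj_\cC(y)$ and $\hat x=y-\hat u$, so that $\hat x-x=g-\hat u$. Also put $L=I-W$.

We begin with result~1 in the case $\|L\|\le1$. The idea is to add a little more noise to $y$ and to absorb most of it into $\cC$. Define
\[
Z=L^\top L,\qquad h=\frac1{2k(1+\gn Z)},\qquad \tau=2h-h^2,\qquad M=I-hZ,\qquad Q=\sqrt\tau\,L^\top .
\]
Then $1/(ck)\le h\le1/(2k)$ and $\gn M^2\le e^{1/k}$. Moreover $M,Q\in\cW_c$, and $MM^\top+QQ^\top=I-h^2(Z-Z^2)\preceq I$.

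Let $g'$ be an independent copy of $g$, and set $y'=y+\sqrt\tau g'$ and $u'=M\hat u+Qg'$. Applying Lemma~\ref{lem:inv} conditionally on $g$ gives $\E\dist^2(u',\cC)\le cN/k^4$. We also have
\[
y'-u'=\hat x+hZ\hat u+\sqrt\tau\,W^\top g',
\]
whose mean squared norm is at most $cN$. Define $\phi(\theta)=\E\dist^2(x+\theta g,\cC)$. Since $y'$ has the law of $x+\sqrt{1+\tau}\,g$, the triangle inequality yields
\[
\phi(\sqrt{1+\tau})\le\E\|y'-u'\|^2+\frac{cN}{k^2}
\le\phi(1)+2h\,\E\ip{L\hat x}{L\hat u}+2h\|W\|_F^2+\frac{cN}{k^2}.
\]
The function $\phi$ is convex, and $\phi'(1)=2\E\ip g{\hat x}$ has absolute value at most $cN$. Also $\sqrt{1+\tau}=1+h+O(h^2)$. Bounding $\phi$ below by its tangent at $1$ and dividing by $h$, we obtain
\begin{equation}\label{eq:df}
2\E\ip g{\hat x}\le2\E\ip{L\hat x}{L\hat u}+2\|W\|_F^2+cN/k .
\end{equation}

Since $y=\hat x+\hat u$, we have $2\ip{L\hat x}{L\hat u}\le\|Ly\|^2-\|L\hat u\|^2$. Furthermore,
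\[
\E\|Ly\|^2=\|Lx\|^2+\tr Z,\qquad \E\|g-\hat u\|^2=2\E\ip g{\hat x}-N+\E\|\hat u\|^2 .
\]
Combining these facts with \eqref{eq:df} gives
\[
\E\|\hat x-x\|^2\le\|Lx\|^2+2\|W\|_F^2+\E\ip{(I-Z)\hat u}{\hat u}-\tr(I-Z)+cN/k .
\]
Now $I-Z\succeq0$ and $\hat u\in\cC_\eps$. Hence \eqref{eq:commute} and \eqref{eq:max} imply
\[
\ip{(I-Z)\hat u}{\hat u}\le\tr\big((I-Z)G(\hat u)\big)+c\eps^3N\le\tr(I-Z)+c\eps N .
\]
This proves result~1 with remainder $c/k$ when $\|L\|\le1$.

For a general $W\in\cW_\Lambda$, fix $\delta>0$. Choose a polynomial $\psi$ that takes values in $[0,1]$ on $[0,(\Lambda+1)^2]$ and is within $\delta$ of $\min(\sqrt\lambda,1)$ there. Put $W'=I-\psi(L^\top L)$. Then $\|I-W'\|\le1$, and Lemma~\ref{lem:filter} gives $W'\in\cW_{\Lambda'}$ with $\Lambda'$ depending only on $\Lambda$ and $\delta$. Since $\psi(\lambda)^2\le\lambda+2\delta$, we have $\sB(W')\le\sB(W)+2\delta A^2$. If $\mu_i$ are the singular values of $L$, then $\tr L\le\sum_i\mu_i$, and so
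\[
\|W'\|_F^2\le\sum_i(1-\mu_i)^2+2\delta N\le\|I-L\|_F^2+2\delta N=\|W\|_F^2+2\delta N .
\]
Applying the previous case to $W'$ proves result~1 with remainder $\inf_\delta\{(2A^2+4)\delta+c_\delta/k\}$. This tends to zero as $k\to\infty$.

We next show result~2. Let $x_0=Wx$ and $u\in\cC$. The projection satisfies $\ip{\hat u-u}{\hat x}\ge0$, and $\ip{\hat u}{x_0}\le s(x_0)$. Substituting $\hat u=g-(\hat x-x)$ gives
\[
\ip{\hat x-x}{\hat x-x_0}\le\ip{g-u}{\hat x-x_0}+s(x_0)-\ip u{x_0}.
\]
Twice the left side equals $\|\hat x-x\|^2+\|\hat x-x_0\|^2-\|x-x_0\|^2$. We therefore have the following approximate form of the subgradient bound of \cite{oymak}:
\begin{equation}\label{eq:subgrad}
\|\hat x-x\|^2\le\|Lx\|^2+\|g-u\|^2+2\big(s(x_0)-\ip u{x_0}\big).
\end{equation}

Choose $u_0\in\cC$ with $\ip{u_0}{x_0}=s(x_0)$. Let $u'=W^\top u_0+(I-W^\top W)g$ and $u=\Proj_\cC(u')$. Since $\gn W=1$ and $0\preceq W^\top W\preceq I$, the first case of Lemma~\ref{lem:inv} applies. So replacing $u$ by $u'$ in \eqref{eq:subgrad} changes the expectation by at most $c\eps N$. We compute
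\[
\E\|g-u'\|^2=\|W^\top u_0\|^2+\|W^\top W\|_F^2,\qquad s(x_0)-\E\ip{u'}{x_0}=\ip{W^\top u_0}{Lx}.
\]
Hence $\E\|\hat x-x\|^2\le\|W\|_F^2+\|Lx+W^\top u_0\|^2+c\eps N$. Bounding $\|W^\top u_0\|$ by \eqref{eq:energy} proves result~2.

Finally we show result~3. Let $\xi=\xi(x)$ be as in Lemma~\ref{lem:noise}, with $v=g$. Take traces in \eqref{eq:commute} and use \eqref{eq:max}. Simultaneously for all $M,M'\in\cW_{\Lambda+1}$, this gives
\[
|\ip{Mx}{M'g}|+\big|\|Mg\|^2-\|M\|_F^2\big|\le cN(\eps^3+\xi).
\]
We have $Wy-x=Wg-Lx$ and $\|L\|_F^2=N-2\tr W+\|W\|_F^2$. It follows that, for all $W\in\cW_\Lambda$ at once, both of the quantities
\begin{equation}\label{eq:uniform}
\|Wy-x\|^2\qquad\text{and}\qquad\|y-Wy\|^2+2\tr W-N
\end{equation}
are within $cN(\eps^3+\xi)$ of $N(\sB(W)+\sV(W))$. Since $\E\xi\le c\eps^3$,
\[
\frac1N\E\|\hat Wy-x\|^2\ge\min_{W\in\cW_\Lambda}\{\sB(W)+\sV(W)\}-c\eps^3 .
\]
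Result~3 now follows from result~1, after adding $2c\eps^3$ to $r_k$. \qed

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}

We first attach a filter to each $x\in\cX_m$. Let $\Pi$ be the orthogonal projection that averages over the classes of its partition, and let $S_0$ be the set of regular pixels. If $i$ is regular and $j\in K(i)$, then $j+t\in K(i+t)$ for $\|t\|_\infty\le2b_*$, so $j$ is regular. Thus $S_0$ is a union of classes.

Define $W$ by \eqref{eq:agg} with $w=\Pi$ and $b'=b_*$. It is an average of translates of $\Pi$. So it is symmetric and doubly stochastic, $0\preceq W\preceq I$, and $W\in\cW_{D2^D}$. By the definition of regularity,
\begin{equation}\label{eq:rows}
\text{if $i+B$ meets $S_0$, then $|K(i)|\ge m$ and row $i$ of $W$ equals row $i$ of $\Pi$.}
\end{equation}
In particular $Wx=x$ on $S_0$, and therefore
\begin{equation}\label{eq:BV}
\|x-Wx\|\le2A\eps\sqrt N,\qquad \|W\|_F^2\le\|\Pi\|_F^2\le N/m+\eps^2N .
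\end{equation}

Take $\sigma=1$. Result~1 follows from \eqref{eq:BV} and result~2 of Theorem~\ref{thm:oracle}.

For the upper bound in result~3, choose $\hat W$ in the compact set $\cW_{D2^D}$ to minimize the second quantity in \eqref{eq:uniform}, which is Stein's risk estimate \cite{stein}. By the uniform bound stated there, the risk of $\hat Wy$ is at most $\sB(W)+\sV(W)+c\eps^3\le1/m+c\eps^2$.

For the lower bounds, cut $S$ into $q$ cubes of side $n_0$ and arrange them in groups of $m$. Let a class consist of the corresponding pixels in the cubes of one group. The fraction of irregular pixels is at most $4Db_*/n_0\le\eps^2$. So every image in $[-A,A]^S$ that is constant on these classes belongs to $\cX_m$.

Fix one grouping, and give the classes independent values with density $A^{-1}\cos^2(\pi z/2A)$ on $[-A,A]$. This density has Fisher information $\pi^2/A^2$, and the $m$ observations of a class have Fisher information $m$. The van Trees inequality \cite{gill} bounds the Bayes risk below by the reciprocal of their sum. This completes result~3.

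It remains to show result~2. Let $H$ be non-expansive, and put $R=\sup_{x\in\cX_m}R(H;x)$. Choose the grouping uniformly at random, so that $\Pi$ is a random projection of rank $N/m$. Let $\Pi_1$ average corresponding pixels over all $q$ cubes. By symmetry $\E\Pi=\alpha I+(1-\alpha)\Pi_1$, and comparing traces gives $\alpha=(q/m-1)/(q-1)\in[0,1/m]$. Hence
\[
\|\E\Pi\|_F\le\sqrt N/m+\sqrt{N/q}\le2\sqrt N/m .
\]

Given $\Pi$, draw $x\sim\mathcal N(0,(a^2-1)\Pi)$ and let $y=x+g$. We can write $y=z+(a-1)\Pi z$, where $z$ is standard Gaussian and independent of $\Pi$. The conditional mean of $x$ given $(y,\Pi)$ is $(a-1/a)\Pi z$, and the conditional covariance is $(1-a^{-2})\Pi$. With $e=H(y)-(a-1/a)\Pi z$, we thus have
\begin{equation}\label{eq:bayes}
\E\|H(y)-x\|^2=\E\|e\|^2+(1-a^{-2})N/m .
\end{equation}

Non-expansiveness gives $\ip{H(y)-H(z)}{\Pi z}\le(a-1)\|\Pi z\|^2$. Since $0\in\cX_m$, we also have $\E\|H(z)\|^2\le RN$, and so
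\[
\E\ip{H(z)}{\Pi z}=\E\ip{H(z)}{(\E\Pi)z}\le2\sqrt R\,N/m .
\]
Together these give $\E\ip e{\Pi z}\le-(1-1/a-2\sqrt R)N/m$. By the Cauchy--Schwarz inequality, $(m\E\|e\|^2/N)^{1/2}\ge1-1/a-2\sqrt R$. We insert this in \eqref{eq:bayes}, and use $\sqrt{1-a^{-2}}\ge1-1/a$ and $\sqrt{\mu^2+\nu^2}\ge(\mu+\nu)/\sqrt2$, to obtain
\begin{equation}\label{eq:low}
\Big(\frac mN\E\|H(y)-x\|^2\Big)^{1/2}\ge\sqrt2\,\big(1-1/a-\sqrt R\big).
\end{equation}

Let $\bar x\in\cX_m$ be $x$ clipped to $[-A,A]$. Since $|x_i-\bar x_i|\le x_i^2/(4A)$ and $\E x_i^4\le3a^4/m^2$, we have
\[
2\Big(\frac mN\E\|x-\bar x\|^2\Big)^{1/2}\le\frac{a^2}{A\sqrt m}=\frac1a .
\]
Also $\|H(x+g)-x\|\le\|H(\bar x+g)-\bar x\|+2\|x-\bar x\|$. The left side of \eqref{eq:low} is therefore at most $\sqrt{mR}+1/a$. Rearranging gives $\sqrt R\,(\sqrt m+\sqrt2)\ge\sqrt2\,(1-2/a)$. \qed

\section{Proof of Theorem~\ref{thm:interp}}\label{app:interp}

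Here $c_0$ denotes absolute constants, and $c_1$ denotes constants that depend on $m$ and $D$. We may assume that $\eps$ is as small as we wish in terms of $m$ and $D$, since otherwise the trivial bound $2A$ suffices.

Let $\Pi$, $W$ and $S_0$ be attached to $x$ as at the start of Appendix~\ref{app:price}. The letter $K$ ranges over the classes in $S_0$, with $m_K=|K|$ and $n_K=|K\cap\Omega|$. Choose $u_0\in\cC$ with $\ip{u_0}x=s(x)$, and put $w=Wu_0$. Let $w_0$ equal $w$ on $S_0$ and zero elsewhere. By \eqref{eq:rows}, $w$ takes a constant value $w_K$ on each $K$. By \eqref{eq:rows} and \eqref{eq:energy}, for small $\eps$,
\begin{equation}\label{eq:w0}
\|w_0\|_P^2\le2/m,\qquad\|w_0\|^2\le2N/m .
\end{equation}
On the set $\cD=[-A,A]^S-x$, define the deterministic function
\[
\Gamma(\Delta)=s(x+\Delta)-s(x)-\ip w\Delta .
\]
We call a random image $v$ \emph{balanced} if it has mean zero, it vanishes outside $S_0$, and its restrictions $v_K$ are independent and each sum to zero.

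We will use two facts about covariances. First, $\E G(v)_{i,j}=d^{-1}\sum_{t\in B}\Cov(v)_{i+t,j+t}$, so $\E G(v)$ is monotone in $\Cov(v)$ for the semidefinite order. Second, if the entries of $v_K$ are exchangeable and sum to zero, then
\begin{equation}\label{eq:exch}
\Cov(v_K)\preceq\frac{\E\|v_K\|^2}{m_K-1}\,I .
\end{equation}

\begin{lemma}\label{lem:bal}
There is $\rho=c_1AN\eps^{1/3}$ such that, for every $\theta>0$ and every balanced $v$ with $\E G(v)\preceq\theta^2I$,
\[
\E\sup_{\Delta\in\cD}\big\{\ip v\Delta-\theta\,\Gamma(\Delta)\big\}\le\theta\rho .
\]
\end{lemma}

\begin{proof}
By scaling take $\theta=1$, so that $\E\|v\|^2\le N$. Let $T=\eps^{-1/3}$, and let $\tilde v_K$ be $v_K\mathbf 1\{\|v_K\|\le T\}$ minus its mean. Then $\tilde v$ is balanced, $\|\tilde v\|_\infty\le2T$, and $\Cov(\tilde v)\preceq\Cov(v)$. So $\tilde v$ is of type~II. Moreover,
\[
\E\|v-\tilde v\|_1\le2\sqrt{2m}\sum_K\frac{\E\|v_K\|^2}T\le\frac{2\sqrt{2m}\,N}T .
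\]
By \eqref{eq:rows} and symmetry, $W\tilde v=\Pi\tilde v=0$. Hence $w+\tilde v=Wu_0+(I-W)\tilde v$. Since $W^2+(I-W)^2\preceq I$, Lemma~\ref{lem:inv} gives $\E\dist(w+\tilde v,\cC)\le c_1T^2\eps\sqrt N$.

For every $\Delta\in\cD$,
\[
s(x+\Delta)\ge\ip{w+\tilde v}{x+\Delta}-A\sqrt N\dist(w+\tilde v,\cC).
\]
Here $\ip{\tilde v}x=0$. Also $\ip wx=\ip{u_0}{Wx}\ge s(x)-3A\eps N$, by \eqref{eq:radius} and \eqref{eq:BV}. Therefore
\[
\ip v\Delta-\Gamma(\Delta)\le A\sqrt N\dist(w+\tilde v,\cC)+3A\eps N+2A\|v-\tilde v\|_1 .
\]
The right side does not depend on $\Delta$, and its mean is at most $c_1AN\eps^{1/3}$.
\end{proof}

Now put $\hat\Delta=\hat x-x$, and define
\[
f=\E\Gamma(\hat\Delta)+\rho,\qquad X=\big(\E\|\hat\Delta\|_\Omega^2\big)^{1/2},\qquad
\cE=\frac{\sigma_w}{\sqrt{pm}}+A(1+pm)e^{-pm}+\sqrt m\Big(\frac\rho N+A\eps\Big).
\]
It suffices to prove $\E\|\hat\Delta\|_1\le c_0N\cE$. Lemma~\ref{lem:bal} with $v=0$ shows that $f\ge0$. For any $v$ and $\theta$ as in that lemma, however $v$ and $\hat\Delta$ depend on each other, it gives
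\begin{equation}\label{eq:pair}
\E\ip v{\hat\Delta}\le\theta f .
\end{equation}

\emph{Step 1: moving $w$ onto the samples.} On each class with $n_K\ge1$, let $u$ equal $w_Km_K/n_K$ at the sampled pixels and zero at the others, and let $v=u-w$. Set $u=v=0$ elsewhere. Then $w=u-v+r$, where $r$ is the restriction of $w$ to the irregular pixels and the unsampled classes.

The image $v$ is balanced, with exchangeable entries in each class. When $n_K\ge1$, we have $\|v_K\|^2=w_K^2m_K(m_K-n_K)/n_K$. For the binomial variable $n_K$,
\begin{equation}\label{eq:binom}
\E\frac{\mathbf 1\{n_K\ge1\}}{n_K}\le\E\frac2{n_K+1}\le\frac2{pm_K}.
\end{equation}
So \eqref{eq:exch} gives $\Cov(v_K)\preceq(2w_K^2/p)I$. Using \eqref{eq:w0}, \eqref{eq:binom} and $\|w\|^2\le2N$, we obtain
\begin{equation}\label{eq:cert}
\E G(v)\preceq\frac4{pm}I\preceq\frac1{16}I,\qquad
\E\|u\|^2\le\frac{4N}{pm},\qquad
\E\|r\|_1\le\sqrt2\,N\Big(\frac{e^{-pm}}{\sqrt m}+\eps\Big).
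\end{equation}

\emph{Step 2: bounding $f$ and $X$.} Suppose first that $\sigma_w>0$. Put $\lambda=\beta\sigma_w^2=4\sigma_w\sqrt p$, and set $g$ to zero outside $\Omega$. Comparing the costs of $\hat x$ and $x$ gives
\begin{equation}\label{eq:basic}
\frac{\|\hat\Delta\|_\Omega^2}{2\lambda}+\Gamma(\hat\Delta)\le\frac{\ip g{\hat\Delta}}{4\sqrt p}-\ip u{\hat\Delta}+\ip v{\hat\Delta}-\ip r{\hat\Delta}.
\end{equation}
Write $g=g_1+g_2$. On each set $K\cap\Omega$, the image $g_1$ is $g$ minus its average over that set, and elsewhere $g_1=0$. Then $g_1$ is balanced and $\Cov(g_1)\preceq pI$. Both $g_2$ and $u$ are supported on $\Omega$, and $\E\|g_2\|^2\le N/m+\eps^2N\le2N/m$.

We take expectations in \eqref{eq:basic}. We apply \eqref{eq:pair} to $g_1$ and $v$, and the Cauchy--Schwarz inequality to $g_2$ and $u$. The result is
\[
\frac{X^2}{2\lambda}+f-\rho\le\frac f2+3\sqrt{\frac N{pm}}\,X+2A\,\E\|r\|_1 .
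\]
The middle term on the right is at most $X^2/(4\lambda)+9\lambda N/(pm)$. By \eqref{eq:cert}, it follows that $X^2/(4\lambda)+f/2\le c_0N\cE/\sqrt m$. Since $\lambda/\sqrt m\le4p\cE$, we conclude that
\begin{equation}\label{eq:fX}
\sqrt m\,f\le c_0N\cE,\qquad X\le c_0\sqrt{pN}\,\cE .
\end{equation}
If $\sigma_w=0$, then $X=0$ and $s(\hat x)\le s(x)$. Hence $\Gamma(\hat\Delta)\le\ip{v-r}{\hat\Delta}$, and \eqref{eq:fX} follows in the same way.

\emph{Step 3: from sampled pixels to all pixels.} In each class, draw an ordered pair $(i_K,j_K)$ of distinct pixels. Draw it uniformly from $K\cap\Omega$ if $n_K\ge2$, and uniformly from $K$ otherwise. Unconditionally, these pairs are independent and uniform in their classes. Put
\[
Y=\sum_Km_K\big(|\hat\Delta_{i_K}|+|\hat\Delta_{j_K}|\big).
\]
We have $\Pr(n_K\le1)\le e(1+pm)e^{-pm}$. Conditioning on the data, and then using the Cauchy--Schwarz inequality with \eqref{eq:binom} and \eqref{eq:fX}, we get
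\begin{equation}\label{eq:Y}
\E Y\le2X\sqrt{2N/p}+4eAN(1+pm)e^{-pm}\le c_0N\cE .
\end{equation}

Let $\chi_K$ be either of the two linear functionals
\[
\chi_K(\Delta)=m_K(\Delta_{i_K}-\Delta_{j_K})\qquad\text{or}\qquad\chi_K(\Delta)=m_K(\Delta-\Pi\Delta)_{i_K},
\]
with the same choice in every class. Let $\Phi(\Delta)=\sum_K|\chi_K(\Delta)|$, and let $\bar\Phi(\Delta)$ be its mean for fixed $\Delta$. With independent random signs $\omega_K$, we can write $\sum_K\omega_K\chi_K(\Delta)=\ip{v'}\Delta$ for a balanced $v'$. By \eqref{eq:exch}, $\Cov(v')\preceq\theta^2I$ with $\theta=\sqrt{8m}$. Symmetrization and contraction \cite{ledoux} give, for either sign,
\begin{align*}
\E\sup_{\cD}\big\{\pm(\Phi-\bar\Phi)-2\theta\Gamma\big\}
&\le2\,\E\sup_{\cD}\Big\{\sum_K\omega_K|\chi_K|-\theta\Gamma\Big\}\\
&\le2\,\E\sup_{\cD}\Big\{\sum_K\omega_K\chi_K-\theta\Gamma\Big\}\le2\theta\rho .
\end{align*}
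The last inequality is Lemma~\ref{lem:bal}. The contraction step remains valid with the offset $\theta\Gamma$. To see this, treat one class at a time and note that, for any bounded function $\Psi$,
\begin{align*}
\sup(\Psi+|\chi|)+\sup(\Psi-|\chi|)
&\le\sup_{\Delta,\Delta'}\big\{\Psi(\Delta)+\Psi(\Delta')+|\chi(\Delta)-\chi(\Delta')|\big\}\\
&=\sup(\Psi+\chi)+\sup(\Psi-\chi).
\end{align*}
Evaluating at $\hat\Delta$ and using \eqref{eq:fX}, we find
\begin{equation}\label{eq:unif2}
\big|\E\Phi(\hat\Delta)-\E\bar\Phi(\hat\Delta)\big|\le2\theta f\le c_0N\cE .
\end{equation}

Let $U(\Delta)=\sum_{i\in S_0}|(\Delta-\Pi\Delta)_i|$. For the first choice of $\chi_K$, the average of $\Delta_i-\Delta_j$ over $j\in K\setminus\{i\}$ is $\frac{m_K}{m_K-1}(\Delta-\Pi\Delta)_i$. So $\bar\Phi\ge U$ by Jensen's inequality. Also $\Phi(\hat\Delta)\le Y$. By \eqref{eq:Y} and \eqref{eq:unif2},
\[
\E\,U(\hat\Delta)\le c_0N\cE .
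\]
For the second choice, $\bar\Phi=U$ and $\sum_{i\in S_0}|(\Pi\hat\Delta)_i|\le Y+\Phi(\hat\Delta)$. The same two bounds then give
\[
\E\sum_{i\in S_0}|(\Pi\hat\Delta)_i|\le c_0N\cE .
\]
The irregular pixels contribute at most $2A\eps^2N$ to $\|\hat\Delta\|_1$. Adding these three contributions proves $\E\|\hat\Delta\|_1\le c_0N\cE$. \qed

\begin{thebibliography}{99}

\bibitem{venkat} S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg, ``Plug-and-play priors for model based reconstruction,'' in \emph{Proc. IEEE GlobalSIP}, 2013.

\bibitem{buades} A. Buades, B. Coll, and J.-M. Morel, ``A review of image denoising algorithms, with a new one,'' \emph{Multiscale Model. Simul.}, vol.~4, 2005.

\bibitem{sreehari} S. Sreehari, S. V. Venkatakrishnan, B. Wohlberg, L. F. Drummy, J. P. Simmons, and C. A. Bouman, ``Plug-and-play priors for bright field electron tomography and sparse interpolation,'' arXiv:1512.07331, 2015.

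\bibitem{moreau} J.-J. Moreau, ``Proximit\'e et dualit\'e dans un espace hilbertien,'' \emph{Bull. Soc. Math. France}, vol.~93, 1965.

\bibitem{gavaskar} R. G. Gavaskar, C. D. Athalye, and K. N. Chaudhury, ``On plug-and-play regularization using linear denoisers,'' \emph{IEEE Trans. Image Process.}, vol.~30, 2021.

\bibitem{sinha25} A. Sinha, B. Kumar, C. D. Athalye, and K. N. Chaudhury, ``Linear convergence of plug-and-play algorithms with kernel denoisers,'' arXiv:2505.15318.

\bibitem{sinha26} A. Sinha, A. Banerjee, T. Mukherjee, and K. N. Chaudhury, ``Trainable nonexpansive denoisers for contractive image reconstruction,'' in \emph{Proc. ICML}, 2026, arXiv:2607.23347.

\bibitem{mukherjee} T. Mukherjee, A. Sinha, and K. N. Chaudhury, ``Trainable symmetric stochastic denoisers for convergent image reconstruction,'' arXiv:2612.45010.

\bibitem{pesquet} J.-C. Pesquet, A. Repetti, M. Terris, and Y. Wiaux, ``Learning maximally monotone operators for image recovery,'' \emph{SIAM J. Imaging Sci.}, vol.~14, 2021.

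\bibitem{hurault} S. Hurault, A. Leclaire, and N. Papadakis, ``Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization,'' in \emph{Proc. ICML}, 2022.

\bibitem{chambolle} A. Chambolle, M. Holler, and T. Pock, ``A convex variational model for learning convolutional image atoms from incomplete data,'' arXiv:1812.03077.

\bibitem{arias} E. Arias-Castro, J. Salmon, and R. Willett, ``Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods,'' \emph{SIAM J. Imaging Sci.}, vol.~5, 2012.

\bibitem{oymak} S. Oymak and B. Hassibi, ``Sharp MSE bounds for proximal denoising,'' \emph{Found. Comput. Math.}, vol.~16, 2016.

\bibitem{donoho} D. Donoho and M. Gavish, ``Minimax risk of matrix denoising by singular value thresholding,'' \emph{Ann. Statist.}, vol.~42, 2014.

\bibitem{facciolo} G. Facciolo, P. Arias, V. Caselles, and G. Sapiro, ``Exemplar-based interpolation of sparsely sampled images,'' in \emph{Proc. EMMCVPR}, 2009.

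\bibitem{lanza} A. Lanza, S. Morigi, F. Sgallari, and A. J. Yezzi, ``Variational image denoising based on autocorrelation whiteness,'' \emph{SIAM J. Imaging Sci.}, vol.~6, 2013.

\bibitem{daspremont} A. d'Aspremont, L. El Ghaoui, M. I. Jordan, and G. R. G. Lanckriet, ``A direct formulation for sparse PCA using semidefinite programming,'' \emph{SIAM Rev.}, vol.~49, 2007.

\bibitem{berthet} Q. Berthet and P. Rigollet, ``Optimal detection of sparse principal components in high dimension,'' \emph{Ann. Statist.}, vol.~41, 2013.

\bibitem{candes} E. J. Cand\`es and B. Recht, ``Exact matrix completion via convex optimization,'' \emph{Found. Comput. Math.}, vol.~9, 2009.

\bibitem{liang} T. Liang, A. Rakhlin, and K. Sridharan, ``Learning with square loss: Localization through offset Rademacher complexity,'' in \emph{Proc. COLT}, 2015.

\bibitem{eckstein} J. Eckstein and D. P. Bertsekas, ``On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators,'' \emph{Math. Program.}, vol.~55, 1992.

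\bibitem{rudelson} M. Rudelson and R. Vershynin, ``Hanson--Wright inequality and sub-Gaussian concentration,'' \emph{Electron. Commun. Probab.}, vol.~18, 2013.

\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.

\bibitem{stein} C. M. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol.~9, 1981.

\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, vol.~1, 1995.

\bibitem{ledoux} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\end{thebibliography}

\end{document}
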